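# A NORMAL COMPARISON INEQUALITY FOR ISING FERROMAGNETS

Claude

*Autonomous unpublished manuscript*

Let $\sigma=(\sigma_1,\dots,\sigma_n)$ be the spins of an Ising model with arbitrary non-negative pair couplings and non-negative external fields. Let $\xi$ be a normal vector with the same mean and covariance, and let $\bar\Phi$ be the upper tail of the unit normal law.

**THEOREM.** *If $f\in C^4(R^n)$ has non-negative partial derivatives of orders three and four, and its second derivatives grow at most exponentially, then*
$$Ef(\sigma)\le Ef(\xi).$$
*In zero field the condition of order three is not needed. Further, if $\theta_i\ge0$ and $S=\sum\theta_i(\sigma_i-E\sigma_i)$ has variance one, then*
$$P\{S\ge\alpha\}\le \tfrac12e^2\,\bar\Phi(\alpha)$$
*for all $\alpha$. As $\alpha\to\infty$, the constant can be replaced by $1+o(1)$, uniformly in $n$, the couplings, the fields and the weights.*

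*Key words and phrases.* Probability inequality, correlation inequality, Ising model, normal domination.

## 1. Introduction

Let $J_{ij}=J_{ji}\ge0$, $J_{ii}=0$ and $h_i\ge0$, and let $\sigma$ have the distribution

$$P\{\sigma=s\}\propto\exp\Big[\sum_{i<j}J_{ij}s_is_j+\sum_ih_is_i\Big],\qquad s\in\{-1,1\}^n.\tag{1.1}$$

Write $m$ and $C=(C_{ij})$ for its mean and covariance, and let $\xi$ be $N(m,C)$. Throughout, $Z$ is $N(0,1)$ with density $\varphi$ and distribution function $\Phi=1-\bar\Phi$. Vectors are ordered coordinatewise.

Suppose first that $J=0$ and $h=0$, so that the $\sigma_i$ are independent fair signs. Let $S=\sum\theta_i\sigma_i$ with $\sum\theta_i^2=1$. Efron (1969), studying the $t$-test under symmetry, asked how far the normal law bounds the tails of $S$. Eaton (1970, 1974) proved

$$Ef(S)\le Ef(Z)\tag{1.2}$$

for even $f$ of moderate growth with $f''$ convex; this form of the hypothesis is due to Pinelis (1994). The class contains $(|x|-u)_+^3$ for $u\ge0$, and these functions recover the factor $1/\alpha$ that exponential bounds lose. Pinelis (1994) deduced that $P\{S\ge\alpha\}\le(2e^3/9)\bar\Phi(\alpha)$. Bentkus and Dzindzalieta (2015) found the best constant, $3.178\ldots$, and Pinelis (2012) showed that it can be replaced by $1+o(1)$ as $\alpha\to\infty$.

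The model (1.1) has its own comparisons with the normal law. Third cumulants are non-positive (Griffiths, Hurst and Sherman (1970)), and so are fourth cumulants when $h=0$ (Lebowitz (1974)). For $h=0$, all mixed moments of $\sigma$ are at most those of $\xi$ (Newman (1975a)). Sharp inequalities for even moments of positive linear combinations were given by Newman (1975b) and by Havrilla, Nayar and Tkocz (2021). These results concern polynomials and exponentials, and the tail bound usually drawn from them is $e^{-\alpha^2/2}$.

We show that (1.2) and the two cumulant inequalities are cases of one inequality for functions of the whole vector $\sigma$ (Theorem 1). It holds on every graph and at every temperature, with the exact mean and covariance. To my knowledge it has not been given before. Sections 3 and 4 derive normal tail bounds for non-negative weights. Section 5 treats bounded symmetric variables in zero field, with couplings and weights of either sign.

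The following classical facts will be used.

**PROPOSITION 1.**

(a) *Any two non-decreasing functions of $\sigma$ have non-negative covariance.*

(b) *On $h\ge0$, each $C_{ij}$ is a non-increasing function of each $h_k$.*

(c) *The sum over $s$ of the right side of* (1.1) *is not zero if the $h_i$ are complex numbers with positive real parts.*

(d) *Let $\rho_J$ be the law on graphs $\omega$ with vertices $1,\dots,n$ given by*
$$\rho_J(\omega)\propto2^{k(\omega)}\prod_{\{i,j\}\in\omega}(e^{2J_{ij}}-1),$$
*where $k(\omega)$ is the number of components. Giving the components independent fair signs produces* (1.1) *with $h=0$. Non-decreasing functions of $\omega$ have non-negative covariance under $\rho_J$, and their expectations are non-decreasing in $J$.*

PROOF. See Fortuin, Kasteleyn and Ginibre (1971) for (a), Griffiths, Hurst and Sherman (1970) for (b), Lee and Yang (1952) for (c), and Grimmett (2006, Chapters 1–3) for (d). ∎

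Let $\mathscr D$ be the class of continuous $g:R^n\to R$ such that $g(x+b)-g(x)$ is non-decreasing in $x$ for every $b\ge0$. These are the *directionally convex* functions; for smooth $g$ the condition is $\partial_{ij}g\ge0$ for all $i,j$. Let $\mathscr D_+$ consist of the non-decreasing members of $\mathscr D$. If $\theta\ge0$, every convex function of $\theta\cdot x$ is in $\mathscr D$.

For $r\in[0,1]^n$, put $r\sigma=(r_1\sigma_1,\dots,r_n\sigma_n)$, and let $E^r$ denote expectation in the model with zero field and couplings $r_ir_jJ_{ij}$.

**LEMMA 1.** *If $h=0$ and $g\in\mathscr D$, then $E^rg(r\sigma)\le Eg(\sigma)$.*

PROOF. Let $U,U'$ be independent fair signs. For $x\in R^n$ and $a,b\ge0$,

$$Eg(x+Ua)\le Eg(x+U(a+b)),\tag{1.3}$$

$$Eg(x+Ua+U'b)\le Eg(x+U(a+b)).\tag{1.4}$$

Indeed, these are respectively the inequalities
$$g(x-a)-g(x-a-b)\le g(x+a+b)-g(x+a),$$
$$g(x-a+b)-g(x-a-b)\le g(x+a+b)-g(x+a-b),$$
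and both follow from the definition of $\mathscr D$.

For a graph $\omega$, set $\hat g_r(\omega)=Eg(\sum_BU_B\,r1_B)$. Here $B$ runs over the components of $\omega$, $1_B$ is the indicator vector of $B$, and the $U_B$ are independent fair signs. Write $\hat g$ for the case $r=(1,\dots,1)$. Applying (1.3) to one component at a time gives $\hat g_r\le\hat g$. A new edge either leaves the components unchanged or joins two of them, so $\hat g$ is non-decreasing by (1.4). With $J'_{ij}=r_ir_jJ_{ij}$, Proposition 1(d) yields
$$E^rg(r\sigma)=\int\hat g_r\,d\rho_{J'}\le\int\hat g\,d\rho_{J'}\le\int\hat g\,d\rho_J=Eg(\sigma).\qquad∎$$

## 2. The basic inequality

The normal vector satisfies the integration by parts formula $\operatorname{Cov}(\xi_i,F(\xi))=\sum_jC_{ij}E\partial_jF(\xi)$. We shall prove that, for suitable $F\in C^1(R^n)$,

$$\operatorname{Cov}(\sigma_i,F(\sigma))\le\sum_jC_{ij}\,E\partial_jF(\sigma),\qquad i=1,\dots,n.\tag{2.1}$$

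In zero field the method is to shorten the spins. It is a differential form of the random walk expansion of Brydges, Fröhlich and Spencer (1982). Brydges, Fröhlich and Sokal (1983) used that expansion to prove Gaussian inequalities for polynomials.

**PROPOSITION 2.** *If $h=0$ and $\partial_jF\in\mathscr D$ for all $j$, then* (2.1) *holds.*

PROOF. A linear $F$ gives equality in (2.1). After subtracting a linear function, we may therefore assume that $E\partial_jF(\sigma)=0$ for all $j$. We must show that $E\sigma_iF(\sigma)\le0$.

For $r\in[0,1]^n$, define
$$w_r(s)=\exp\Big[\sum_{j<k}J_{jk}r_jr_ks_js_k\Big],\qquad u_i(r)=\sum_{s\in\{-1,1\}^n}s_iF(rs)\,w_r(s).$$
If $r_i=0$, summing over $s_i$ shows that $u_i(r)=0$. Since $s_i^2=1$,

$$\frac{\partial u_i}{\partial r_i}=\sum_s(\partial_iF)(rs)\,w_r(s)+\sum_jJ_{ij}r_ju_j(r)\le\sum_jJ_{ij}r_ju_j(r).\tag{2.2}$$

The inequality holds because the first sum is a positive multiple of $E^r\partial_iF(r\sigma)$, which is non-positive by Lemma 1.

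Let $L=\max_i\sum_jJ_{ij}$ and $|r|=\sum r_j$. Let $M$ be the maximum of $e^{-(L+1)|r|}u_i(r)$ over all $i$ and all $r\in[0,1]^n$. Then $0\le M<\infty$. Integrating (2.2) in the $i$th coordinate from $0$ to $r_i$ gives
$$u_i(r)\le\frac{L}{L+1}\,Me^{(L+1)|r|}.$$
Hence $M\le LM/(L+1)$, so $M=0$. In particular $u_i(1,\dots,1)\le0$, as required. ∎

The fields are now introduced one at a time. The device of mixing the models with $h_k=0$ and $h_k=\infty$ also appears, for a different inequality, in Ding, Song and Sun (2021).

**PROPOSITION 3.** *If $h\ge0$ and $\partial_jF\in\mathscr D_+$ for all $j$, then* (2.1) *holds.*

PROOF. We use induction on $n$ and, for fixed $n$, on the number of non-zero fields. There is nothing to prove for $n=0$, and Proposition 2 covers $h=0$.

Suppose $h_k>0$. Let $E_0$ refer to the model with $h_k$ replaced by $0$, and let $E_1=E_0(\,\cdot\mid\sigma_k=1)$. Denote the two covariance matrices by $C^0$ and $C^1$. Since $e^{h_ks_k}=e^{-h_k}+2\sinh(h_k)1\{s_k=1\}$, we have
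$$E=(1-\lambda)E_0+\lambda E_1$$
for some $\lambda\in(0,1)$. Also, $E_1$ is the limit of the model as $h_k\to\infty$. Thus Proposition 1(a) and (b) give

$$0\le C^1_{ij}\le C^0_{ij}.\tag{2.3}$$

For any function $V$ of $\sigma$, put

$$\Delta V=E_1V-E_0V=\frac{\operatorname{Cov}_0(\sigma_k,V)}{2P_0\{\sigma_k=1\}}.\tag{2.4}$$

By Proposition 1(a), $\Delta\sigma_i\ge0$ and $\delta_j\equiv\Delta(\partial_jF(\sigma))\ge0$. Set
$$c_j=E\partial_jF(\sigma),\qquad W=F(\sigma)-\sum_jc_j\sigma_j.$$
The claim is that $\operatorname{Cov}(\sigma_i,W)\le0$. Note that
$$E_0\partial_jF(\sigma)=c_j-\lambda\delta_j,\qquad E_1\partial_jF(\sigma)=c_j+(1-\lambda)\delta_j.$$

The model $E_0$ has fewer non-zero fields, so the induction hypothesis gives

$$\operatorname{Cov}_0(\sigma_i,W)\le-\lambda\sum_jC^0_{ij}\delta_j.\tag{2.5}$$

Under $E_1$, the spins other than $\sigma_k$ form a model on $n-1$ sites with fields $h_j+J_{jk}\ge0$. The restriction of $F$ to $x_k=1$ satisfies our hypothesis, and the $k$th row and column of $C^1$ vanish. Hence, again by induction,

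$$\operatorname{Cov}_1(\sigma_i,W)\le(1-\lambda)\sum_jC^1_{ij}\delta_j,\tag{2.6}$$

both sides being zero when $i=k$.

Taking $i=k$ in (2.5) and using (2.4), we find that $\Delta W\le0$. The formula for the covariance under a mixture now gives
$$\begin{aligned}\operatorname{Cov}(\sigma_i,W)&=(1-\lambda)\operatorname{Cov}_0(\sigma_i,W)+\lambda\operatorname{Cov}_1(\sigma_i,W)+\lambda(1-\lambda)\,\Delta\sigma_i\,\Delta W\\&\le\lambda(1-\lambda)\sum_j(C^1_{ij}-C^0_{ij})\,\delta_j.\end{aligned}$$
By (2.3), the last sum is non-positive. ∎

**THEOREM 1.** *Let $f\in C^2(R^n)$ have second derivatives of at most exponential growth. Suppose that every $\partial_{ij}f$ is in $\mathscr D_+$, or that $h=0$ and every $\partial_{ij}f$ is in $\mathscr D$. Then*

$$Ef(\sigma)\le Ef(\xi).\tag{2.7}$$

PROOF. We use the standard normal interpolation. Take $\xi$ independent of $\sigma$ and set
$$X_t=m+t^{1/2}(\sigma-m)+(1-t)^{1/2}(\xi-m),\qquad\psi(t)=Ef(X_t).$$
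By the growth assumption, $\psi$ is continuous on $[0,1]$ and can be differentiated under the expectation on $(0,1)$. Integration by parts in $\xi$ gives
$$2\psi'(t)=t^{-1/2}\sum_iE[(\sigma_i-m_i)\,\partial_if(X_t)]-\sum_{i,j}C_{ij}E\partial_{ij}f(X_t).$$
Fix $i$ and $\xi$, and let
$$F(x)=\partial_if\big(m+t^{1/2}(x-m)+(1-t)^{1/2}(\xi-m)\big).$$
Then $F$ satisfies the hypothesis of Proposition 2 or 3, and $\partial_jF(\sigma)=t^{1/2}\partial_{ij}f(X_t)$. Apply (2.1), average over $\xi$ and sum over $i$. The result is $\psi'(t)\le0$, so $\psi(1)\le\psi(0)$. ∎

For $f\in C^4$, the hypotheses reduce to the sign conditions in the opening statement. With $J=0$, $h=0$ and $f$ a function of $\sum|\theta_i|x_i$, (2.7) is (1.2). The choice $f=x_ix_jx_kx_l$ gives Lebowitz's inequality. The choice $f=x_ix_jx_k$ returns the Griffiths–Hurst–Sherman inequality, which was used in the proof.

The sign conditions are the natural ones. Suppose a smooth $f$ of one variable satisfies $Ef(b+\varepsilon\sigma_1)\le Ef(b+\varepsilon\xi_1)$ for all $b$ and all $\varepsilon>0$. Letting $\varepsilon\to0$ for a single spin shows that $f'''\ge0$ if $h_1>0$, and that $f''''\ge0$ if $h_1=0$.

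In zero field, Theorem 1 also gives a two-sided estimate with no sign condition on $f$. Let $\kappa_{ijkl}$ be the joint cumulant of $\sigma_i,\sigma_j,\sigma_k,\sigma_l$.

**COROLLARY 1.** *If $h=0$, $f\in C^4(R^n)$ and $b_{ijkl}=\sup|\partial_{ijkl}f|<\infty$, then*

$$|Ef(\sigma)-Ef(\xi)|\le\frac1{24}\sum_{i,j,k,l}b_{ijkl}\,|\kappa_{ijkl}|.\tag{2.8}$$

*Equality holds for every quartic form with non-negative coefficients.*

PROOF. Let $q(x)=\frac1{24}\sum b_{ijkl}x_ix_jx_kx_l$. Theorem 1 applies to both $q+f$ and $q-f$, so the left side of (2.8) is at most $Eq(\xi)-Eq(\sigma)$. Since $\kappa_{ijkl}\le0$, this difference is the right side. If $f$ is a quartic form with non-negative coefficients, then $f=q$. ∎

## 3. Bounds for tail probabilities

In this section and the next,

$$S=\sum_i\theta_i(\sigma_i-m_i),\qquad\theta\ge0,\qquad ES^2=1.\tag{3.1}$$

Let $H\in C^1(R)$ have a non-decreasing convex derivative. Apply (2.1) to $F(x)=H(\theta\cdot(x-m))$, multiply by $\theta_i$ and sum. This gives

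$$E[SH(S)]\le EH'(S).\tag{3.2}$$

In the language of Stein's method, (3.2) compares $S$ with its zero bias transform (Goldstein and Reinert (1997)). Arenas-Velilla and Joly (2022) relate such comparisons to sub-Gaussian estimates.

To choose $H$, let
$$R(x)=\Phi(x)/\varphi(x)=\int_0^\infty e^{xt-t^2/2}\,dt.$$
All derivatives of $R$ are positive, and

$$R'=1+xR,\qquad R''=x+(1+x^2)R,\qquad R'''=2R'+xR''=2+x^2+(3x+x^3)R.\tag{3.3}$$

For real $y$, define the non-negative, non-decreasing, convex function
$$f_y(x)=\tfrac12R'''(y)(x-y)_+^2+\tfrac12R''(y)(x-y)_+^3.$$

**LEMMA 2.** *If a random variable $X$ satisfies $Ef_y(X)\le1$ for all $y$, then $P\{X\ge\alpha\}\le\frac12e^2\bar\Phi(\alpha)$ for all $\alpha$.*

PROOF. We have $2e^{-2}<0.271<\bar\Phi(0.6)$, so the bound is trivial for $\alpha\le0.6$. For larger $\alpha$, Markov's inequality shows that it is enough to find $y<\alpha$ with

$$f_y(\alpha)\bar\Phi(\alpha)\ge2e^{-2}.\tag{3.4}$$

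For fixed $y$, the left side is log-concave in $\alpha>y$. Its minimum over an interval is therefore at an end point. On $[0.6,1.2]$ take $y=-1$; the end point values exceed $0.307$ and $0.295$. On $[1.2,1.5]$ take $y=0$; they exceed $0.290$ and $0.291$.

For $\alpha\ge1.5$, set
$$y=\alpha-2/\alpha,\qquad v=\alpha^{-2},\qquad b=\alpha(1-v)=\tfrac14\big[3y+(y^2+8)^{1/2}\big].$$
Substitution from (3.3) gives $f_y(\alpha)=2+2bR(y)$. The inequality of Sampford (1953) for Mills' ratio, valid for $y>-1$, states that $\varphi(y)\ge b\bar\Phi(y)$. Therefore
$$f_y(\alpha)\ge\frac{2b}{\varphi(y)}=2e^{-2}(1-v)e^{2v}\frac{\alpha}{\varphi(\alpha)}.$$
Next,
$$0\le E(Z-\alpha)_+^4=(\alpha^4+6\alpha^2+3)\bar\Phi(\alpha)-(\alpha^3+5\alpha)\varphi(\alpha),$$
so that $\alpha\bar\Phi(\alpha)/\varphi(\alpha)\ge(1+5v)/(1+6v+3v^2)$. Finally, $e^{2v}\ge1+2v+2v^2+\frac43v^3$ gives
$$(1-v)(1+5v)e^{2v}-(1+6v+3v^2)\ge\tfrac23v^2(3-v-7v^2-10v^3),$$
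which is positive for $0<v\le4/9$. These three estimates prove (3.4). ∎

**THEOREM 2.** *For $S$ as in* (3.1) *and every $\alpha$,*

$$P\{S\ge\alpha\}\le\tfrac12e^2\,\bar\Phi(\alpha).\tag{3.5}$$

PROOF. Fix $y$. Let $H=R$ on $(-\infty,y]$, and on $(y,\infty)$ let $H$ be the Taylor polynomial of degree two of $R$ at $y$. Then $H''(x)=R''(\min(x,y))$ is positive and non-decreasing, so (3.2) applies.

The function $1+xH(x)-H'(x)$ is continuously differentiable, and it vanishes for $x\le y$ by (3.3). For $x>y$ it is a cubic whose second and third derivatives at $y$ are $2R'(y)+yR''(y)=R'''(y)$ and $3R''(y)$. It is therefore equal to $f_y$. Now (3.2) reads $Ef_y(S)\le1$, and Lemma 2 applies. ∎

Two independent fair signs with equal weights and $\alpha=2^{1/2}$ show that the best constant in (3.5) is at least $3.178\ldots$, while $e^2/2=3.694\ldots$. I have not determined its exact value.

The sign restrictions cannot be removed. For a single spin in the field $h_1=\log\alpha>0$, one has $P\{S\le-\alpha\}=1/(1+\alpha^2)$.

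Theorem 1 also bounds joint tails. The following argument extends the use of log-concavity in Pinelis (1994) to several variables.

**THEOREM 3.** *Let $A$ be a $d\times n$ matrix with non-negative entries and no zero row. For every $x\in R^d$,*

$$P\{A\sigma\ge x\}\le(2e^3/9)^d\,P\{A\xi\ge x\}.\tag{3.6}$$

PROOF. Every configuration has positive probability, so $C$ is non-singular. Hence $T(v)=P\{A\xi\ge v\}$ is positive on $R^d$. It is non-increasing, and it is log-concave because marginals of log-concave functions are log-concave (Prékopa (1973)). Thus there is a vector $\lambda\ge0$ with
$$T(v)\le T(x)e^{-\lambda\cdot(v-x)}\qquad\text{for all }v.$$
Let $I=\{k:\lambda_k>0\}$. Sending $v_k\to-\infty$ for $k\notin I$ gives the same bound for $T_I(v)=P\{(A\xi)_k\ge v_k,\ k\in I\}$.

Put $u_k=x_k-3/\lambda_k$ and $f(z)=\prod_{k\in I}(z_k-u_k)_+^3$. Products of non-negative members of $\mathscr D_+$ are in $\mathscr D_+$, since
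$$(g_1g_2)(z+b)-(g_1g_2)(z)=g_1(z+b)[g_2(z+b)-g_2(z)]+g_2(z)[g_1(z+b)-g_1(z)].$$
Each second derivative of $s\mapsto f(As)$ is a non-negative combination of such products. By Theorem 1,
$$\begin{aligned}P\{A\sigma\ge x\}\prod_{k\in I}\frac{27}{\lambda_k^3}&\le Ef(A\sigma)\le Ef(A\xi)\\&=\int_{R^I}T_I(v)\prod_{k\in I}3(v_k-u_k)_+^2\,dv\le T(x)\prod_{k\in I}\frac{6e^3}{\lambda_k^3}.\end{aligned}$$
Since $6e^3/27=2e^3/9>1$ and $|I|\le d$, (3.6) follows. ∎

Independent copies of the two-sign example show that the constant in (3.6) must grow exponentially with $d$.

## 4. The bound for large $\alpha$

Let $c(\alpha)$ be the supremum of $P\{S\ge\alpha\}/\bar\Phi(\alpha)$ over all $n$, all models (1.1) and all $S$ as in (3.1). The next result extends the limit statement of Pinelis (2012), though without a rate. Its proof uses exponential tilting and does not depend on Section 2.

**THEOREM 4.** $\lim_{\alpha\to\infty}c(\alpha)=1$.

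PROOF. The central limit theorem for independent signs gives $c(\alpha)\ge1$. Consider any sequence of models, weights and levels with $\alpha\to\infty$ and $P\{S\ge\alpha\}\ge\bar\Phi(\alpha)$. It suffices to show that $\limsup P\{S\ge\alpha\}/\bar\Phi(\alpha)\le1$. All limits below are along this sequence.

The function $Ee^{zS}$ has no zeros in $\operatorname{Re}z>0$. This follows from Proposition 1(c), applied to the fields $h_i+z\theta_i+\varepsilon$, and Hurwitz's theorem as $\varepsilon\downarrow0$. Let $K(z)$ be its logarithm, real on the positive axis, and set $k(z)=\alpha^{-2}K(\alpha z)$.

For $t\ge0$, $K''(t)$ is the variance of $S$ in the field $h+t\theta$. By Proposition 1(b) it is at most one. Since $K(0)=K'(0)=0$, the function $t^2/2-k(t)$ is non-negative and non-decreasing on $[0,\infty)$. On the other hand,
$$\bar\Phi(\alpha)\le P\{S\ge\alpha\}\le e^{K(\alpha)-\alpha^2},$$
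which forces $k(1)\to\frac12$. Hence $k(t)\to t^2/2$ for $0<t\le1$.

The functions $e^{k(z)}$ are locally bounded in the right half-plane, because $\operatorname{Re}k(z)\le k(\operatorname{Re}z)\le(\operatorname{Re}z)^2/2$. By Vitali's theorem they converge locally uniformly to $e^{z^2/2}$. Taking logarithmic derivatives, we obtain

$$k''(z)\to1\quad\text{locally uniformly in }\operatorname{Re}z>0.\tag{4.1}$$

Let $\tilde E$ denote expectation under the law with density $e^{\alpha S-K(\alpha)}$ with respect to $P$. Put $Y=\alpha(S-\alpha)$ and $g(y)=e^{-y}1\{y\ge0\}$. Then

$$P\{S\ge\alpha\}=e^{K(\alpha)-\alpha^2}\tilde Eg(Y)\le e^{-\alpha^2/2}\tilde Eg(Y).\tag{4.2}$$

Fix $\eta\in(0,1)$. Let $V$ be independent of $Y$ with characteristic function $(1-|\tau|/a)_+$, where the constant $a$ is so large that $|V|\le\eta$ with probability at least $1-\eta$. On that event $g(Y+V+\eta)\ge e^{-2\eta}g(Y)$. Thus

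$$\tilde Eg(Y)\le e^{2\eta}(1-\eta)^{-1}\tilde Eg(Y+V+\eta).\tag{4.3}$$

Since $k'(1)$ is real, (4.1) and Taylor's formula show that eventually
$$|\tilde Ee^{i\tau Y}|=\exp\{\alpha^2[\operatorname{Re}k(1+i\tau)-k(1)]\}\le e^{-(1-\eta)\alpha^2\tau^2/2},\qquad|\tau|\le a.$$
By Fourier inversion, $Y+V$ then has a density bounded by $\alpha^{-1}[2\pi(1-\eta)]^{-1/2}$. As $\int g=1$, (4.2) and (4.3) give
$$P\{S\ge\alpha\}\le e^{2\eta}(1-\eta)^{-3/2}\,\varphi(\alpha)/\alpha.$$
Now $\varphi(\alpha)/\alpha\sim\bar\Phi(\alpha)$, and $\eta$ is arbitrary. ∎

## 5. An extension to bounded dependent variables

Eaton (1974) passed from signs to bounded variables by a convexity argument due to Hoeffding. In zero field the same plan works for dependent symmetric variables. The treatment of negative couplings follows Newman (1994).

Let $\nu_1,\dots,\nu_n$ be symmetric probability measures on $[-1,1]$. Let $Y=(Y_1,\dots,Y_n)$ have law proportional to
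$$\exp\Big[\sum_{i<j}J'_{ij}y_iy_j\Big]\prod_i\nu_i(dy_i),\qquad|J'_{ij}|\le J_{ij}.$$
Let $\sigma$ and $C$ refer to (1.1) with $h=0$.

**THEOREM 5.** *If $\theta_1,\dots,\theta_n$ are real and $\sum_{i,j}|\theta_i||\theta_j|C_{ij}=1$, then for $\alpha>0$,*

$$P\Big\{\Big|\sum_i\theta_iY_i\Big|\ge\alpha\Big\}\le\tfrac12e^2\,P\{|Z|\ge\alpha\}.\tag{5.1}$$

PROOF. Condition on $r_i=|Y_i|$, $i=1,\dots,n$. Then $Y$ is distributed as $rs$, where $s$ has the law (1.1) with zero field and the signed couplings $K_{ij}=r_ir_jJ'_{ij}$. Expand the product of the factors
$$e^{K_{ij}s_is_j}=e^{-|K_{ij}|}\big[1+(e^{2|K_{ij}|}-1)1\{s_is_j=\operatorname{sgn}K_{ij}\}\big].$$
This couples $s$ with a random graph $\omega$. The law of $\omega$ is $\rho_{|K|}$ conditioned on the event $N$ that the equations $s_is_j=\operatorname{sgn}K_{ij}$, $\{i,j\}\in\omega$, have a solution. Given $\omega$, the vector $s$ is uniform over the solutions. Hence, given $\omega$, the sum $\sum\theta_iY_i$ is distributed as $\sum_BU_Bb_B$, where $|b_B|\le\sum_{i\in B}|\theta_i|$ for each component $B$.

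Put $g(x)=f_y(\sum|\theta_i|x_i)$, and define $\hat g$ as in Lemma 1. Since $f_y$ is convex, the conditional expectation of $f_y(\sum\theta_iY_i)$ given $r$ and $\omega$ is at most $\hat g(\omega)$. The function $\hat g$ is non-decreasing and the indicator of $N$ is non-increasing. Proposition 1(d) therefore gives
$$E\Big[f_y\Big(\sum\theta_iY_i\Big)\,\Big|\,r\Big]\le\int\hat g\,d\rho_{|K|}\le\int\hat g\,d\rho_J=Ef_y\Big(\sum|\theta_i|\sigma_i\Big)\le1,$$
the last step by the proof of Theorem 2. Average over $r$, apply Lemma 2, and use the fact that $Y$ and $-Y$ have the same law. ∎
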